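\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\hl}{\lceil l/2\rceil}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\circum}{circ}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cCRM}{\ensuremath{\mathrm{cCRM}}}
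\allowdisplaybreaks

\begin{document}
\title{\textbf{An order barrier at $2+\sqrt3$ for locating a common
boundary point of two convex sets by projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The centralized circumcentered-reflection method (\cCRM)
squares the error with two projections onto each of two convex sets,
provided the interiors meet and the boundaries are $\mathcal C^2$
\cite{Bello:2026}. Unless it terminates, its limit lies on both
boundaries. We ask how fast such a point can be approached by an
arbitrary deterministic method that sees the sets only through
projections. For $\mathcal C^r$ boundaries, we prove that the
worst-case R-order per projection onto each set is at most an
explicit number $\rho_r$, where
\[
 \rho_2=2,\quad \rho_3=3,\quad \rho_4=\tfrac{3+\sqrt{13}}2,\quad
 \rho_5=\tfrac{3+\sqrt{17}}2,\quad\dots,\quad\rho_\infty=2+\sqrt3 .
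\]
The examples exist in every dimension $d\ge2$, are arbitrarily close
to two fixed balls, and are real analytic when $r=\infty$. The bound
is sharp in the plane for every $r$, and in every dimension for
$r=2$. For $r\le5$ it is sharp in every dimension if only the
projections onto one of the sets are counted. The matching methods
reach any prescribed order below $\rho_r$ whenever the interiors
meet, \cCRM\ does not terminate, and the normals at its limit are
not orthogonal. In particular, projections allow orders above the
classical limit $3$ for root-finding from values and first
derivatives. Sharpness in the remaining cases is left open.

\medskip\noindent
\textbf{Keywords:} Convex feasibility $\cdot$
circumcentered-reflection method $\cdot$ order of convergence
$\cdot$ lower bound $\cdot$ Hermite interpolation.

\medskip\noindent\textbf{MSC:} 65K05 $\cdot$ 65Y20 $\cdot$ 90C25.
\end{abstract}

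\section{Introduction}\label{sec:intro}

Circumcenters of reflections were first used in~\cite{Behling:2018}
to speed up the Douglas--Rachford method on two subspaces. The
centralized version, \cCRM, converges for any two closed convex sets
with a common point, and does so superlinearly when the interiors
meet and the boundaries are smooth~\cite{Behling:2024}. Deeper
centralizations~\cite{Barros:2025} and relaxed
steps~\cite{Guigues:2026} also admit superlinear rates.
Bello-Cruz~\cite{Bello:2026} recently showed that a second
derivative makes the rate of \cCRM\ quadratic. Here we study how much
more can be extracted from the same projections, and what each
further derivative is worth.

Let $X,Y\subset\re^d$, $d\ge2$, be closed and convex with
$X\cap Y\ne\emptyset$. Two sets with a common affine hull of
dimension $d$ reduce to this case by an isometry~\cite{Bello:2026}.
Write $P_C$ for the projection onto $C$ and $R_C\coloneqq2P_C-\Id$.
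From $v^0=z^0$, \cCRM\ generates $v^{i+1}=T(v^i)$, where
\begin{equation}\label{eq:cCRM}
 T(z)\coloneqq\circum\{z_C,R_X(z_C),R_Y(z_C)\},\qquad
 z_C\coloneqq\tfrac12(\Id+P_X)P_YP_X(z).
\end{equation}
Since $P_X(z_C)=P_XP_YP_X(z)$, a step takes two projections onto each
set. The sequence converges to a point
$\bar z\in X\cap Y$~\cite[Theorem~2.10]{Behling:2024}. Our starting
point is the following result.

\begin{theorem}[{\cite[Theorem~3.1]{Bello:2026}}]\label{thm:orig}
Suppose that $\bar z\in\partial X\cap\partial Y$ and that, with $r=2$,
\begin{itemize}[leftmargin=4em,nosep]
 \item[\upshape(H1)] $\inte(X\cap Y)\neq\emptyset$;
 \item[\upshape(H2$_r$)] $\partial X$ and $\partial Y$ are
 $\mathcal C^r$ hypersurfaces near $\bar z$.
\end{itemize}
Then $\norm{v^{i+1}-\bar z}=O(\norm{v^i-\bar z}^2)$.
\end{theorem}

The reason is that, until the iteration terminates, each circumcenter
lies on a supporting hyperplane of $X$ and on one of $Y$. This also
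shows that the iterates are \emph{exterior}, by which we mean that
they lie outside $\inte X\cup\inte Y$. A nonterminating run therefore
locates a point of $\partial X\cap\partial Y$, and we measure
progress on that task by
\begin{equation}\label{eq:res}
 \res(z)\coloneqq\max\{\dist(z,\partial X),\dist(z,\partial Y)\}.
\end{equation}
We have $\res(z)\le\norm{z-z^*}$ for every
$z^*\in\partial X\cap\partial Y$, and $\res(z)\le\dist(z,X\cap Y)$
for every exterior $z$. A lower bound on $\res$ thus applies to both
errors estimated in~\cite{Bello:2026}. For iterates that may enter
the interiors, $\dist(z,X\cap Y)$ is not a suitable measure, because
under a Slater condition a feasible point can be found in finitely
many steps; see, for instance,~\cite{Behling:2024b}.

We count one unit of work for a projection onto each set. In these
units Theorem~\ref{thm:orig} gives order $\sqrt2$. The best order we
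know of in the literature is $2$. It is due to
Pang~\cite[Theorem~4.5]{Pang:2015}, who proved local quadratic
convergence for the Newton-type method that projects once onto each
set and then onto the two supporting halfspaces. A natural guess for
the ultimate limit is $3$. Indeed, a projection returns the value and
the gradient of a distance function, and Brent, Winograd, and
Wolfe~\cite{Brent:1973} proved that $3$ is the maximal order for
scalar root-finding from $f$ and $f'$, even with unlimited memory.

This guess is wrong. For $r\in\{2,3,\dots,\infty\}$, let $\rho_r$ be
the unique solution $\rho>1$ of
\begin{equation}\label{eq:rho}
 S_r(\rho)\coloneqq\frac1\rho+\sum_{l=1}^{r-1}\rho^{-\hl}=1 .
\end{equation}
These numbers increase to $\rho_\infty=2+\sqrt3$; see
Table~\ref{tab:rho}. Theorem~\ref{thm:lower} shows that every
deterministic method, with any amount of memory and computation,
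satisfies
\[
 \res(z^k)\ge\exp(-K\rho_r^k)\qquad\text{for all }k
\]
on some $\mathcal C^r$ perturbation of two balls, where $z^k$ is its
estimate after $k$ units of work. Theorem~\ref{thm:upper} gives
methods of any order below $\rho_r$ under (H1), (H2$_r$), and
\begin{itemize}[leftmargin=4em]
 \item[(H3)] no $v^i$ belongs to $X\cap Y$, and the outer normals of
 $X$ and $Y$ at $\bar z$ are not orthogonal.
\end{itemize}
It does so when $d=2$ or $r=2$. It also covers $3\le r\le5$ in every
dimension if only the projections onto $X$ are counted; that method
uses two projections onto $Y$ for each one onto $X$.

\begin{table}[ht]
\centering
\caption{The barrier $\rho_r$. The last row refers to the four
projections of one \cCRM\ step, for which Theorem~\ref{thm:orig}
gives order $2$.}\label{tab:rho}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\toprule
$r$ & $2$ & $3$ & $4$ & $5$ & $\infty$\\
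\midrule
$\rho_r$ & $2$ & $3$ & $\frac{3+\sqrt{13}}2\approx3.30$
 & $\frac{3+\sqrt{17}}2\approx3.56$ & $2+\sqrt3\approx3.73$\\
$\rho_r^2$ & $4$ & $9$ & $10.91$ & $12.68$ & $13.93$\\
\bottomrule
\end{tabular}
\end{table}

The gain over root-finding has a geometric source. A method chooses
the point to be projected, but the boundary point that comes back
depends on the unknown set. If the query is placed at the right
height above one boundary, the leading unknown term moves the answer
along the other boundary rather than across it. The lower bound
identifies a perturbation that no choice of height can neutralize: a
shift of the boundary that keeps its normal fixed.

Several ideas come from scalar iteration theory. Perturbing an
instance without changing past answers is the technique
of~\cite{Brent:1973}. Interpolation with memory is treated
in~\cite{Traub:1964}, and placing an evaluation so that a leading
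error term cancels goes back at least to Jarratt~\cite{Jarratt:1966}.

Section~\ref{sec:prelim} fixes the model of computation.
Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:upper} constructs the methods. Examples are given in
Section~\ref{sec:examples}, and the open cases are described in
Section~\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The letter $C$ denotes
one of the sets $X,Y$, and $C'$ denotes the other. The signed
distance $g_C$ equals $\dist(\cdot,\partial C)$ outside $C$ and
$-\dist(\cdot,\partial C)$ in $C$. It is convex and $1$-Lipschitz,
and $\res=\max\{|g_X|,|g_Y|\}$. If $C$ is a convex body with support
function $h_C$, then
\begin{equation}\label{eq:support}
 g_C(z)=\max_{\norm n=1}\bigl(\scal zn-h_C(n)\bigr).
\end{equation}
If $\partial C$ is $\mathcal C^r$ near $\bar z$ with $r\ge2$, then
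$g_C$ is $\mathcal C^r$ near $\bar z$~\cite{Foote:1984}. Let $n(p)$
be the outer unit normal at $p\in\partial C$. For $p\in\partial C$
and $w\notin C$ near $\bar z$, and for small $|\tau|$,
\begin{equation}\label{eq:normal}
\begin{gathered}
 g_C(p+\tau n(p))=\tau,\qquad \nabla g_C(p+\tau n(p))=n(p),\\
 P_C(w)=w-g_C(w)\nabla g_C(w).
\end{gathered}
\end{equation}
We call $P_C(w)$ the \emph{foot} of $w\notin C$. Projecting $w$
reveals the foot, the normal there, and hence a supporting
hyperplane.

\begin{definition}[Projection method]\label{def:method}
A \emph{projection method} is a deterministic rule that, given
$z^0\in\re^d$, makes a sequence of queries and announces points
$z^0,z^1,\dots$. A query consists of a set $C\in\{X,Y\}$ and a point
$w$, and its answer is $P_C(w)$. Queries and announcements may be
arbitrary functions of $z^0$ and the earlier answers. We require that
each set is queried infinitely often and that, when $z^k$ is
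announced, \emph{at least one} set has been queried at most $k$
times. The method is \emph{balanced} if at that moment \emph{both}
sets have been queried at most $k$ times.
\end{definition}

The definition allows $z^k$ to be computed from $2k$ projections,
divided between the sets in any way. It also allows $k$ projections
onto $X$ and any number onto $Y$. The requirement that both sets be
queried infinitely often can be met by adding very sparse idle
queries.

\begin{definition}[R-order]\label{def:order}
A nonnegative sequence $(a_k)$ has \emph{R-order at least} $q>1$ if
$a_k\le\exp(-cq^k)$ for some $c>0$ and all large $k$.
\end{definition}

Our methods are started from \cCRM\ iterates, through the next lemma.

\begin{lemma}[Data supplied by \cCRM]\label{lem:background}
Assume \textup{(H1)}, \textup{(H2$_2$)}, and \textup{(H3)}. Then
$\bar z\in\partial X\cap\partial Y$, and the unit normals there
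satisfy $-1<\scal{\bar n_X}{\bar n_Y}<0$. Put
$s_i\coloneqq\norm{v^{i+1}-v^i}$. Then $0<s_i\to0$ and
\begin{equation}\label{eq:start}
 v^{i+1}=\bar z+O(s_i^2),\qquad
 \tilde n_X=\bar n_X+O(s_i),\qquad \tilde n_Y=\bar n_Y+O(s_i),
\end{equation}
where $\tilde n_X,\tilde n_Y$ are the normals at the two feet of the
centralized point of $v^i$.
\end{lemma}

\begin{proof}
By~\cite[Lemma~2.2]{Behling:2024}, either $z_C\in X\cap Y$, or
$z_C\notin X\cup Y$ and
$\scal{z_C-P_X(z_C)}{z_C-P_Y(z_C)}\le0$. In the first case
$T(z)=z_C$, which (H3) excludes. In the second, equidistance
in~\eqref{eq:cCRM} puts $T(z)$ on the supporting hyperplanes at both
feet. Hence $v^i$ is exterior for $i\ge1$, and $\bar z$ lies on both
boundaries. By nonexpansiveness, the feet are within
$\norm{v^i-\bar z}$ of $\bar z$. Thus
$\scal{\bar n_X}{\bar n_Y}\le0$, and the values $0$ and $-1$ are
excluded by (H3) and (H1). If $s_i=0$, then $v^i=\bar z$, contrary to
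(H3). Finally, Theorem~\ref{thm:orig} gives
$s_i\asymp\norm{v^i-\bar z}$ and~\eqref{eq:start}.
\end{proof}

\section{The lower bound}\label{sec:lower}

For finite $r$, let $B_r\coloneqq\mathcal C^r[-1,1]$ with its usual
norm. Let $B_\infty$ be the Banach algebra of real power series
$F(t)=\sum_i a_it^i$ with $\norm F\coloneqq\sum_i2^i|a_i|<\infty$.
Each $B_r$ embeds continuously in $\mathcal C^2[-1,1]$. For
$F_X,F_Y\in B_r$ and unit vectors $n=(n_1,\dots,n_d)$, set
\begin{equation}\label{eq:family}
 h_X(n)=2+F_X(n_1),\qquad h_Y(n)=2+\sqrt{15}\,n_1+F_Y(n_1).
\end{equation}
When $F_X=F_Y=0$, these are the support functions of two overlapping
balls of radius $2$; for $d=2$ this is the two-disc example
of~\cite{Bello:2026}. If $\norm{F_X},\norm{F_Y}\le\varepsilon$ and
$\varepsilon$ is small, they are the support functions of strictly
convex bodies $X,Y$ that satisfy (H1). The boundaries are
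$\mathcal C^r$ with positive curvature, and are real analytic when
$r=\infty$; see~\cite[Section~2.5]{Schneider:2014}. We call such a
pair \emph{$\varepsilon$-admissible}.

\begin{theorem}[Order barrier]\label{thm:lower}
Let $d\ge2$ and $r\in\{2,3,\dots,\infty\}$. For every sufficiently
small $\varepsilon>0$ there is $K$ with the following property. For
every projection method and every $z^0\in\re^d$, there is an
$\varepsilon$-admissible pair on which
\begin{equation}\label{eq:lower}
 \res(z^k)\ge\exp(-K\rho_r^k)\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

Admissible bodies are invariant under the orthogonal maps that fix
the first axis. The projections and the residual of a point
$(s,y)\in\re\times\re^{d-1}$ are therefore determined by those of
$(s,\norm y)$ for the planar pair with the same $F_X,F_Y$. So we may
assume that $d=2$ and that all queried and announced points lie in
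the closed upper halfplane $\mathbb H$.

In this section put $n(\theta)\coloneqq(\cos\theta,\sin\theta)$ and
regard $h_C$ as a function of $\theta$. The boundary point with
normal $n(\theta)$ is
\[
 x_C(\theta)=h_C(\theta)n(\theta)+h_C'(\theta)n'(\theta).
\]
It depends on $F_C$ only through $F_C(\cos\theta)$ and
$F_C'(\cos\theta)$.

\begin{lemma}[Uniform geometry]\label{lem:geometry}
There is $K_0\ge4$ such that, for small $\varepsilon$, every
$\varepsilon$-admissible planar pair has the following properties.
\begin{enumerate}[\upshape(i),nosep]
\item The boundaries meet in exactly one point $c\in\mathbb H$, the
\emph{corner}. Its second coordinate exceeds $1/4$, it depends
continuously on $(F_X,F_Y)$, and $\norm{z-c}\le K_0\res(z)$ for all
$z\in\mathbb H$.
\item Every $w\in\mathbb H$ can be written as
$w=x_C(\theta)+sn(\theta)$ with $\theta\in[0,\pi]$ and $s\ge-3$. For
any such representation,
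$P_C(w)=x_C(\theta)+\min\{s,0\}\,n(\theta)$.
\item If $\theta\in[0,\pi]$ and $\norm{x_C(\theta)-c}\le1/K_0$, then
$\scal{n(\theta)}{\nabla g_{C'}(x_C(\theta))}\le-3/4$, and
$\norm{x_C(\theta)-x_C(\theta')}\le K_0|\cos\theta-\cos\theta'|$ for
all $\theta'\in[0,\pi]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the two discs the corner is $c_0=(\sqrt{15}/2,1/2)$. The normals
there are $(\pm\sqrt{15}/4,1/4)$, with inner product $-7/8$. As
$\varepsilon\to0$, formula~\eqref{eq:support} shows that $g_C$ tends
to the signed distance of the disc uniformly on $\re^2$. Near $c_0$
the maximizer in~\eqref{eq:support} is unique and nondegenerate, so
the gradients converge uniformly there.

(i) By the inverse function theorem, $(g_X,g_Y)$ is uniformly
bi-Lipschitz on a fixed ball around $c_0$ and has a zero
$c=c_0+O(\varepsilon)$. On the rest of $\mathbb H$, the residual of
the discs is at least a positive multiple of $1+\norm z$, and this
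persists for small $\varepsilon$. This proves the error bound.
Applying it to the corner of another pair gives continuity.

(ii) Since $h_C$ is even, the maximum in~\eqref{eq:support} for $z=w$
is attained at some $\theta\in[0,\pi]$. Stationarity gives
$w=x_C(\theta)+g_C(w)n(\theta)$, and $g_C\ge-3$. The formula for
$P_C$ is clear when $s\ge0$. When $-3\le s<0$ we have $w\in C$ by
convexity, because $x_C(\theta)-3n(\theta)$ is at distance
$1+O(\varepsilon)$ from the center of the disc.

(iii) The first inequality follows from $-7/8<-3/4$ when $K_0$ is
large. For the second, $\theta$ lies in a fixed compact subset of
$(0,\pi)$, so $|\cos\theta-\cos\theta'|\asymp|\theta-\theta'|$, while
$\norm{x_C'}=h_C+h_C''\le3$.
\end{proof}

The basic move pushes one boundary inward and keeps a chosen normal
line fixed.

\begin{lemma}[Normal shift]\label{lem:shift}
Let an admissible pair have corner $c$, let $0<\alpha\le1/(2K_0)$,
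and let $p=x_C(\theta)$, $\theta\in[0,\pi]$, satisfy
$\norm{p-c}\le\alpha/4$. Replace $F_C$ by $F_C-\alpha G$, where
$G(\cos\theta)=1$ and $G'(\cos\theta)=0$. Suppose that the new pair
is admissible, with corner $\tilde c$. Then $x_C(\theta)$ becomes
$\tilde p=p-\alpha n(\theta)$, and
\[
 \norm{p-\tilde c}\ge\alpha,\qquad
 \norm{\tilde p-\tilde c}\ge\alpha/2,\qquad
 \norm{c-\tilde c}\le3K_0\alpha .
\]
\end{lemma}

\begin{proof}
The formula for $\tilde p$ is immediate. Since $\tilde c$ belongs to
the new body, $\scal{\tilde c-\tilde p}{n(\theta)}\le0$, which gives
the first inequality. Convexity and Lemma~\ref{lem:geometry}(iii)
give
\[
 g_{C'}(\tilde p)\ge g_{C'}(p)+\tfrac34\alpha\ge\tfrac12\alpha .
\]
As $g_{C'}(\tilde c)=0$, the second inequality follows. The residual
of $\tilde p$ for the new pair is
$g_{C'}(\tilde p)\le\norm{\tilde p-c}\le\frac54\alpha$, and
$\tilde p\in\mathbb H$. Hence
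$\norm{c-\tilde c}\le\frac54(1+K_0)\alpha$ by
Lemma~\ref{lem:geometry}(i).
\end{proof}

The next lemma gives the cost of hiding a normal shift from the
earlier queries. The factor $\delta_{j-1}$ in~\eqref{eq:G} pays for
the condition $G'(u)=0$, and it produces the term $1/\rho$
in~\eqref{eq:rho}.

\begin{lemma}[Hidden perturbations]\label{lem:hidden}
Let $\gamma\in(0,1]$, and let $(\delta_i)_{i\in\mathbb Z}$ be
positive and nonincreasing, with $\delta_i=1$ for $i\le0$. Let
$j\ge1$, and let $u,u_1,\dots,u_{j-1}\in[-1,1]$ satisfy
$|u-u_i|\ge\gamma\delta_i$. Then there is $G\in B_r$ with $G(u)=1$,
$G'(u)=0$, $G(u_i)=G'(u_i)=0$ for $1\le i<j$, and
\begin{equation}\label{eq:G}
 \norm G\le K_1^j\Bigl(\delta_{j-1}\prod_{l=1}^{r-1}
 \delta_{j-\hl}\Bigr)^{-1},
\end{equation}
where $K_1$ depends only on $r$ and $\gamma$.
\end{lemma}

\begin{proof}
List the $u_i$ by increasing distance from $u$, each one twice, as
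$\xi_1,\xi_2,\dots$. If $r$ is finite, append $r$ copies of $u+2$.
Put $d_l\coloneqq|u-\xi_l|\le2$. Among any $m$ of the $u_i$, one has
index at most $j-m$. Hence $d_l\ge\gamma\delta_{j-\hl}$ for every
$l$. Let $\Omega(t)\coloneqq\prod_l(t-\xi_l)$, where the product is
over $l\le r-1$ if $r$ is finite and over the whole list otherwise.
Set
\[
 P(t)\coloneqq\frac{\Omega(t)}{\Omega(u)}
 \Bigl(1-\frac{\Omega'(u)}{\Omega(u)}(t-u)\Bigr).
\]
Then $P(u)=1$ and $P'(u)=0$.

If $r=\infty$, take $G=P$. For $j=1$ this is the constant $1$. For
$j>1$, each factor $t-\xi_l$ or $t-u$ has norm at most $3$, so
$\norm G\le9^j(1+6j/d_1)\prod_ld_l^{-1}$. This gives~\eqref{eq:G}.

If $r$ is finite, put $R\coloneqq d_r$ and
$G(t)\coloneqq P(t)\chi((t-u)/R)$, where $\chi$ is a fixed smooth
function supported in $(-1,1)$ and equal to $1$ near $0$. A node with
$|u_i-u|<R$ is a multiple root of $\Omega$, and $G$ vanishes near
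every other node. On $|t-u|\le R$, the polynomial $P$ is a product of
$r$ affine factors. For $l<r$, the $l$th factor has modulus at most
$2R/d_l$ and slope $\pm1/d_l$. The last has modulus at most $rR/d_1$
and slope at most $r/d_1$ in modulus. Leibniz's rule gives
\[
 |G^{(i)}|=O\Bigl(R^{r-i}\,d_1^{-1}\prod_{l<r}d_l^{-1}\Bigr),
 \qquad0\le i\le r.
\]
Since $R\le2$, this proves~\eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\lambda\coloneqq1/(48K_0)$ and
$\gamma\coloneqq\lambda^2/(16K_0)$, and take $K_1$ from
Lemma~\ref{lem:hidden}. Choose $\eta\in(0,\lambda^3]$ with
$3\sum_{j\ge1}(K_1\eta)^j\le\varepsilon$. Define $\delta_j=1$ for
$j\le0$ and
\begin{equation}\label{eq:delta}
 \delta_j\coloneqq\eta^j\,\delta_{j-1}\prod_{l=1}^{r-1}
 \delta_{j-\hl},\qquad j\ge1 .
\end{equation}
Taking logarithms and using~\eqref{eq:rho}, we obtain by induction
\begin{equation}\label{eq:deltabound}
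 \log\frac1{\delta_j}\le\rho_r^j\,\log\frac1\eta\,
 \sum_{i=1}^ji\rho_r^{-i}=O(\rho_r^j).
\end{equation}

\emph{The construction.} We start from $F_X=F_Y=0$ and modify the
pair while the method runs. To answer a query $(C,w)$, we represent
$w$ for the current pair as in Lemma~\ref{lem:geometry}(ii),
\emph{record} $\theta$ and $x_C(\theta)$, and return $P_C(w)$. Later
modifications will preserve $F_C(\cos\theta)$ and $F_C'(\cos\theta)$,
and hence the recorded point and the answer. At every moment,
therefore, the run so far is the true run on the current pair.

For each $j\ge1$ there is exactly one query that raises the smaller
of the two query counts to $j$. Call it $(C,w)$. When it is asked,
$C$ has exactly $j-1$ recorded points, $C'$ has at least $j$, and
$z^{j-1}$ has been announced. Before answering, we carry out
\emph{round $j$}, which consists of three operations on $C$. In each
of them, $c$ denotes the current corner.
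\begin{enumerate}[(a)]
\item Let $\alpha=\delta_j$, and let $a$ be the $j$th recorded point
of $C'$. If $\norm{a-c}<\alpha/4$, apply Lemma~\ref{lem:shift} with
$p=c$.
\item Do the same with $\alpha=\lambda\delta_j$ and $a=z^{j-1}$.
\item Let $\alpha=\lambda^2\delta_j$, and write
$w=x_C(\theta)+sn(\theta)$ as in Lemma~\ref{lem:geometry}(ii). If
$\norm{x_C(\theta)-c}<\alpha/4$, apply Lemma~\ref{lem:shift} with
$p=x_C(\theta)$; the same $\theta$ then represents $w$, with
$s+\alpha$ in place of $s$. In either case record this $\theta$, and
let $a$ be the recorded point.
\end{enumerate}
Each shift uses the function $G$ of Lemma~\ref{lem:hidden} with
$u_i=\cos\theta_i$, where $\theta_1,\dots,\theta_{j-1}$ are the
angles recorded earlier for $C$.

\emph{The shifts are possible.} Assume that all earlier operations
have been carried out within the admissible class. By
Lemma~\ref{lem:shift}, an operation with parameter $\alpha$ leaves
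its point $a$ at distance at least $\alpha/4$ from the corner.
Successive parameters decrease by a factor of at least $1/\lambda$,
so the later operations move the corner by at most
$6K_0\lambda\alpha=\alpha/8$ in total. Consequently, from round $i$
onward,
\begin{equation}\label{eq:protected}
 \norm{a-c}\ge\lambda^2\delta_i/8
\end{equation}
holds for $a=z^{i-1}$ and for the $i$th recorded point $a$ of either
set.

A shift in round $j>i$ takes place at an angle $\theta$ with
$\norm{x_C(\theta)-c}\le\delta_j/4\le\lambda^2\delta_i/16$.
By~\eqref{eq:protected} and Lemma~\ref{lem:geometry}(iii),
$|\cos\theta-\cos\theta_i|\ge\gamma\delta_i$. So
Lemma~\ref{lem:hidden} applies, and~\eqref{eq:delta} gives
$\norm{\alpha G}\le(K_1\eta)^j$. By the choice of $\eta$, the pair
remains admissible.

\emph{The limit.} The perturbations are absolutely summable in $B_r$.
The limit pair is admissible and gives the recorded answer to every
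query. By continuity of the corner it satisfies~\eqref{eq:protected}.
Hence $\res(z^k)\ge\lambda^2\delta_{k+1}/(8K_0)$,
and~\eqref{eq:deltabound} yields~\eqref{eq:lower}.
\end{proof}

\begin{remark}\label{rem:ball}
Suppose that $z^k$ is always computed from at most $k$ projections
onto $X$. Insert an idle query to $Y$ before each query to $X$. Then
every round acts on $X$, and $F_Y=0$. So~\eqref{eq:lower} holds even
if $Y$ is a ball known to the method.
\end{remark}

\section{Methods that reach the barrier}\label{sec:upper}

The methods rest on a single step. Given some earlier feet on
$\partial C$ and a hyperplane $\{\ell=0\}$, it selects a query whose
foot is very close to the hyperplane. By~\eqref{eq:normal}, $g_C$ and
its gradient are known along the normal line through each earlier
foot. We interpolate $g_C$ along a curve that crosses these lines.

\begin{lemma}[Choice of the query]\label{lem:step}
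Let $3\le r<\infty$ and $m\coloneqq\lfloor r/2\rfloor$, and assume
that $d=2$ or $r\le5$. Let $\partial C$ be $\mathcal C^r$ near
$\bar z$, and let $\beta\in(0,1/2)$. There are $K,N\ge1$ with the
following property.

Let $p_1,\dots,p_m\in\partial C$ be within $1/K$ of $\bar z$, with
normals $n_1,\dots,n_m$. Let $\ell$ be affine with unit gradient
$\nu$, and let $\Pi$ be the orthogonal projector onto
$\{n_1,\nu\}^\perp$. Put
\[
 b\coloneqq\scal{n_1}\nu,\qquad e_1\coloneqq-\ell(p_1),\qquad
 e_i\coloneqq\norm{p_i-p_1}\quad(2\le i\le m).
\]
Suppose that $-1+\beta\le b\le-\beta$, that $e_1>0$, and that for
some $M\ge1$
\begin{equation}\label{eq:stephyp}
 Ke_i\le e_{i+1}\ \ (i<m),\qquad KM^Ne_m\le1,\qquad
 \norm{\Pi(p_2-p_1)}\le Me_2^2\ \ (\text{if }m\ge2).
\end{equation}
Then a point $w\notin C$ can be computed from $\ell$ and the
$p_i,n_i$ alone, such that $p^+\coloneqq P_C(w)$ satisfies
\begin{align}
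 |\ell(p^+)|&\le KM^N\Bigl(e_1\prod_{l=1}^{r-1}e_{\hl}+e_1^4\Bigr),
   \label{eq:stepa}\\
 \norm{p^+-a}&\le KM^Ne_1^2,\qquad\text{where }
   a\coloneqq p_1+\frac{e_1}{1-b^2}(\nu-bn_1),\label{eq:stepb}\\
 \norm{\Pi(p^+-p_1)}&\le KMe_1^2 .\label{eq:stepc}
\end{align}
\end{lemma}

\begin{proof}
Write $g=g_C$. Implied constants depend only on $C,\bar z,r,\beta$,
and $O^*(x)$ means $O(M^{N'}x)$ with an exponent $N'$ that depends
only on $r$. We choose $N$ and $K$ last. By~\eqref{eq:stephyp}, each
of the finitely many quantities $O^*(e_m)$ and $O(e_i/e_{i+1})$ below
is then as small as needed.

\emph{Step 1: the nodes.} Let
$E\coloneqq\operatorname{span}\{n_1,\nu\}$, and let $t_i\in E$ be the
unit vector orthogonal to $n_i$ with $\scal{t_i}\nu>0$. For $i\ge2$
we have $n_i=n_1+O(e_i)$ and $t_i=t_1+O(e_i)$, so
$\scal{t_i}\nu\asymp1$. Define
\[
 \sigma_i(\tau)\coloneqq
 \frac{\scal{p_i-p_1-\tau n_1}{t_i}}{\scal\nu{t_i}}\quad(1\le i\le m),
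 \qquad
 \sigma_0\coloneqq\frac{e_1}{1-b^2},\qquad
 J\coloneqq[\tfrac12\sigma_0,2\sigma_0].
\]
Then $\sigma_1(\tau)=0$. For $i\ge2$ we have
$\scal{p_i-p_1}{n_1}=O(e_i^2)$ and $\Pi(p_i-p_1)=O(Me_i^2)$, because
either $\Pi=0$ or $m\le2$. Also $\scal{n_1}{t_i}=O(e_i)$. Hence, for
$\tau=O(e_1)$,
\[
 |\sigma_i(\tau)|\asymp e_i,\qquad\sigma_i'(\tau)=O(e_i)
 \qquad(i\ge2).
\]
In particular the nodes $\sigma_1(\tau),\dots,\sigma_m(\tau)$ are
distinct and lie outside $J$. Put
\[
 \Omega_\tau(\sigma)\coloneqq\prod_{l=1}^{r-1}
 \bigl(\sigma-\sigma_{\hl}(\tau)\bigr),\qquad
 \Lambda_\tau(\sigma)\coloneqq
 \frac{\Omega_\tau(\sigma)}{\Omega_\tau'(\sigma)}
 =\sigma\Bigl(2+\sum_{l=3}^{r-1}
 \frac{\sigma}{\sigma-\sigma_{\hl}(\tau)}\Bigr)^{-1}.
\]
For $\sigma\in J$ the last sum is small, and therefore
\begin{equation}\label{eq:Lambda}
 |\Omega_\tau|\asymp\prod_{l=1}^{r-1}e_{\hl}\le e_1^2,\qquad
 0<\Lambda_\tau\asymp e_1,\qquad
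 \partial_\sigma\Lambda_\tau=O(1),\qquad
 \partial_\tau\Lambda_\tau=O(e_1).
\end{equation}
We now fix the height of the curve:
\begin{equation}\label{eq:height}
 \mu\coloneqq\Lambda_0(\sigma_0),\qquad
 \tau\coloneqq-b(\sigma_0+\mu).
\end{equation}
From here on, $\sigma_i\coloneqq\sigma_i(\tau)$ for $i\ge1$ and
$\Omega\coloneqq\Omega_\tau$.

\emph{Step 2: the curve.} The component in $E$ of
$p_1+\tau n_1+\sigma_i\nu-p_i$ is orthogonal to $t_i$. It therefore
equals $\tau_i(\Id-\Pi)n_i$ for a number $\tau_i=O(e_i)$, with
$\tau_1=\tau$. Let $\xi\coloneqq0$ if $d=2$ or $m=1$. Otherwise
$m=2$, and we let
\[
 \xi\coloneqq\frac{\Pi(p_2-p_1+\tau_2n_2)}
 {\sigma_2(\sigma_2-2\sigma_0)}.
\]
Since $\Pi n_2=O(e_2)$, we have $\xi=O(M)$, and $\xi\perp E$. The
curve
\[
 \zeta(\sigma)\coloneqq p_1+\tau n_1+\sigma\nu
 +\sigma(\sigma-2\sigma_0)\xi
\]
satisfies $\zeta(\sigma_i)=p_i+\tau_in_i$ for $1\le i\le m$.
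By~\eqref{eq:normal}, the function $\psi\coloneqq g\circ\zeta$ has
the known data
\[
 \psi(\sigma_i)=\tau_i,\qquad
 \psi'(\sigma_i)=\scal{n_i}{\zeta'(\sigma_i)}.
\]
On an interval of length $O(e_m)$ that contains $J$ and the nodes, we
have $\zeta'=O(1)$ and $\zeta''=O(M)$. The derivatives of $\psi$ up
to order $r$ are thus $O^*(1)$ there.

\emph{Step 3: the query.} Let $Q$ be the Hermite interpolant of
$\psi$, of degree at most $r-2$, at the roots of $\Omega$. Its Newton
coefficients are divided differences of $\psi$, hence $O^*(1)$. Since
$0$ is a double root of $\Omega$, we have $Q(0)=\tau$ and $Q'(0)=b$.
So on $J$,
\begin{equation}\label{eq:Q}
 Q(\sigma)=\tau+b\sigma+O^*(e_1^2),\qquad Q'(\sigma)=b+O^*(e_1).
\end{equation}
As $\ell(\zeta(\sigma))=-e_1+b\tau+\sigma$, it follows that
\[
 \ell(\zeta(\sigma))-Q(\sigma)Q'(\sigma)
 =(1-b^2)(\sigma-\sigma_0)+O^*(e_1^2).
\]
The left side is a known polynomial, and it changes sign on $J$. Let
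$\sigma_*$ be its smallest root in $J$, and set
$w\coloneqq\zeta(\sigma_*)$. Then $\sigma_*=\sigma_0+O^*(e_1^2)$, and
by~\eqref{eq:height}
\begin{equation}\label{eq:outside}
 \scal{w-p_1}{n_1}=\tau+b\sigma_*=-b\mu+O^*(e_1^2)>0 .
\end{equation}
Hence $w\notin C$ and $p^+=w-g(w)\nabla g(w)$. We have
$w-p_1=O(e_1)$, so
\[
 g(w)=\tau+b\sigma_*+O(e_1^2),\qquad\nabla g(w)=n_1+O(e_1).
\]
This gives $p^+=p_1+\sigma_*(\nu-bn_1)+O(Me_1^2)$, which
proves~\eqref{eq:stepb} and~\eqref{eq:stepc}.

\emph{Step 4: the cancellation.} In the displays below, all functions
of $\sigma$ are evaluated at $\sigma_*$. Since $\xi\perp n_1$,
\[
 \psi'-\scal{\nabla g(w)}\nu
 =2(\sigma_*-\sigma_0)\scal{\nabla g(w)-n_1}\xi=O^*(e_1^3).
\]
Consequently
\begin{equation}\label{eq:level}
 \ell(p^+)=\ell(w)-\psi\scal{\nabla g(w)}\nu
 =QQ'-\psi\psi'+O^*(e_1^4).
\end{equation}
On $J$ write $\Delta\coloneqq\psi-Q=D\,\Omega$. The functions $D$ and
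$D'$ are divided differences of $\psi$ of orders $r-1$ and $r$, so
both are $O^*(1)$. Now
\[
 \psi\psi'-QQ'=D\,\Omega'\,(Q'\Lambda_\tau+Q)+QD'\Omega
 +\Delta\Delta'.
\]
By~\eqref{eq:Lambda}, $\Lambda_\tau=\mu+O^*(e_1^2)$ and
$\Omega'=O(|\Omega|/e_1)$. With~\eqref{eq:Q} and~\eqref{eq:outside},
this gives
\[
 Q'\Lambda_\tau+Q=b\mu-b\mu+O^*(e_1^2)=O^*(e_1^2).
\]
So the first term is $O^*(e_1|\Omega|)$. The second has the same
bound because $Q=O(e_1)$. The third is
$O^*(\Omega^2/e_1)=O^*(e_1|\Omega|)$. Substituting
in~\eqref{eq:level} proves~\eqref{eq:stepa}.
\end{proof}

The condition $e_1>0$ requires the latest foot to lie on the inner
side of the target hyperplane. We maintain it by aiming each foot at
a prescribed small depth inside the other set.

\begin{theorem}[Methods of any order below the barrier]\label{thm:upper}
Let $1<q<\rho_r$, and suppose that one of the following holds:
\begin{enumerate}[\upshape(A),nosep]
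 \item $d=2$ and $3\le r\le\infty$;
 \item $d\ge2$ and $3\le r\le5$;
 \item $d\ge2$ and $r=2$.
\end{enumerate}
There is a projection method, depending only on the case and on
$d,r,q$, with the following property. For every $(X,Y,z^0)$
satisfying \textup{(H1)}, \textup{(H2$_r$)}, and \textup{(H3)}, the
points $z^k$ are exterior for large $k$ and converge to a point
$z^*\in\partial X\cap\partial Y$, and $\norm{z^k-z^*}$ has R-order at
least $q$. In cases \textup{(A)} and \textup{(C)} the method is
balanced. In case \textup{(B)}, $z^k$ uses at most $k$ projections
onto $X$ and $2k+O(1)$ onto $Y$.
\end{theorem}

\begin{proof}
Since $\rho_r\uparrow\rho_\infty$, we may assume that $r$ is finite.
In cases (A) and (B) we may assume that $q>2$. Put
$m\coloneqq\lfloor r/2\rfloor$. Let $\vartheta\coloneqq\sqrt q$ in
case (A), and $\vartheta\coloneqq q$ otherwise.

We first describe a \emph{trial}. It starts from the data
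$\tilde z=v^{i+1}$, $\tilde n_X$, $\tilde n_Y$, and $s=s_i\in(0,1)$
of Lemma~\ref{lem:background}, and it uses the scales
\[
 h_k\coloneqq s^{\vartheta^k},\qquad k\in\mathbb Z .
\]
In the analysis, implied constants do not depend on $i$ or $k$, and
$o(\cdot)$ refers to $i\to\infty$, uniformly in $k$. We fix $\beta$
with $-1+\beta<\scal{\bar n_X}{\bar n_Y}<-\beta$.

\emph{Initial feet in cases \textup{(A)} and \textup{(B)}.} The trial
produces feet $x_k\in\partial C$. In case (A), $C=X$ for even $k$ and
$C=Y$ for odd $k$. In case (B), $C=X$ for all $k$. Put
$\tilde b\coloneqq\scal{\tilde n_X}{\tilde n_Y}$ and
$\tilde u_C\coloneqq(\tilde n_{C'}-\tilde b\tilde n_C)/(1-\tilde b^2)$.
Define $\bar u_C$ in the same way from $\bar n_X,\bar n_Y$, so that
$\scal{\bar u_C}{\bar n_C}=0$ and $\scal{\bar u_C}{\bar n_{C'}}=1$.
For $-2m<k\le0$, let
\[
 x_k\coloneqq P_C\bigl(\tilde z+h_k(\tilde n_C-\tilde u_C)\bigr).
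\]
By~\eqref{eq:start} and $h_k\ge s$, the value of $g_C$ at this query
is $h_k+O(h_k^2)>0$, and
\begin{equation}\label{eq:init}
 x_k=\bar z-h_k\bar u_C+O(h_k^2).
\end{equation}
For large $i$, these feet therefore satisfy
\begin{equation}\label{eq:depth}
 |g_{C'}(x_k)+h_k|\le\tfrac12h_k .
\end{equation}
We show by induction that the steps $k\ge1$ below
preserve~\eqref{eq:depth}.

\emph{Step $k$ in case \textup{(A)}.} Let $x_k$ be the foot $p^+$ of
Lemma~\ref{lem:step} for
\[
 p_j=x_{k-2j}\quad(1\le j\le m),\qquad
 \ell(z)=\scal{n(x_{k-1})}{z-x_{k-1}}+h_k .
\]
Here $\Pi=0$, and we take $M=1$. The normals at $\bar z$ are
independent, so $\res(z)\asymp\norm{z-\bar z}$ near $\bar z$.
By~\eqref{eq:depth}, the earlier feet satisfy
$\norm{x_j-\bar z}\asymp h_j$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
 g_{C'}(z)=\ell(z)-h_k+O(\norm{z-x_{k-1}}^2).
\end{equation}
It follows that $e_1>0$ and $e_j\asymp h_{k-2j}=h_k^{q^{-j}}$ for
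$1\le j\le m$, so the lemma applies. Since $q<\rho_r<4$, we have
$S_r(q)>1$ and
\begin{equation}\label{eq:small}
 \ell(x_k)=O\bigl(h_k^{S_r(q)}+h_k^{4/q}\bigr)=o(h_k).
\end{equation}
By~\eqref{eq:stepb}, $x_k=\bar z+O(h_{k-2})$, and therefore
$\norm{x_k-\bar z}^2=o(|g_{C'}(x_k)|)$. Also $h_{k-1}^2=o(h_k)$,
because $\vartheta<2$. Now~\eqref{eq:taylor} yields
$(1+o(1))\,g_{C'}(x_k)=-h_k+o(h_k)$, which proves~\eqref{eq:depth}.

\emph{Step $k$ in case \textup{(B)}.} Write $p=x_{k-1}$ and
$h=h_{k-1}$. For a foot $y\in\partial Y$, put
$\ell_y(z)\coloneqq\scal{n(y)}{z-y}+h_k$, and let $a_y$ be the point
$a$ of~\eqref{eq:stepb} for $p_1=p$ and $\ell=\ell_y$. Note that
$\ell_y(a_y)=0$. Compute
\[
 y'\coloneqq P_Y(p+2h\tilde n_Y),\qquad
 y_k\coloneqq P_Y\bigl(a_{y'}+h\,n(y')\bigr).
\]
Let $x_k$ be the foot $p^+$ of Lemma~\ref{lem:step} for $p_j=x_{k-j}$
and $\ell=\ell_{y_k}$.

We add to the induction hypothesis that
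$\norm{x_j-x_{j-1}}\asymp h_{j-1}$ for $j<k$; this holds initially
by~\eqref{eq:init}. In particular $p=\bar z+o(1)$. At the first
query, $g_Y\ge-\frac32h+2h(1-o(1))>0$, so $y'$ is a foot and
$y'=p+O(h)$.

Consider any foot $y=p+O(h)$. Since $h_k\le h^2$, we have
$\ell_y=g_Y+O(h^2)$ within distance $O(h)$ of $p$, and
$n(y)=\nabla g_Y(p)+O(h)$. Hence $0<-\ell_y(p)\asymp h$ and
$g_Y(a_y)=O(h^2)$, and $a_y$ changes by $O(h^2)$ when $y$ is replaced
by another such foot. At the second query we thus have
$g_Y=h+O(h^2)>0$ and $\nabla g_Y=n(y')+O(h)$. It follows that
\begin{equation}\label{eq:predict}
 y_k=a_{y'}+O(h^2)=a_{y_k}+O(h^2).
\end{equation}

Let $\Pi_k$ be the projector $\Pi$ of step $k$. If $m=2$, we claim
that the last condition in~\eqref{eq:stephyp} holds with
$M=M_k\coloneqq K_2^k$, for a large constant $K_2$. For $k=1$ this
follows from~\eqref{eq:init} and $\Pi_1\bar u_X=O(h_0)$. For $k>1$ we
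have $\norm{\Pi_k-\Pi_{k-1}}=O(h_{k-2})$, so~\eqref{eq:stepc} for the
previous step gives
\[
 \norm{\Pi_k(x_{k-1}-x_{k-2})}=O(M_{k-1}h_{k-2}^2).
\]
As $e_2\asymp h_{k-2}$, this proves the claim. If $m=1$, take
$M_k=1$.

The scales decrease doubly exponentially, so
$M_k^{2N}h_k^\gamma=o(1)$ for each fixed $\gamma>0$. Since
$e_j\asymp h_{k-j}=h_k^{q^{-j}}$, the lemma applies and gives
$\ell_{y_k}(x_k)=o(h_k)$, as in~\eqref{eq:small}.
By~\eqref{eq:stepb} and~\eqref{eq:predict}, we have
$\norm{x_k-x_{k-1}}\asymp h$ and $x_k=y_k+O(M_k^Nh^2)$. Therefore
\[
 g_Y(x_k)=\ell_{y_k}(x_k)-h_k+O(M_k^{2N}h^4)=-h_k+o(h_k),
\]
which completes the induction.

\emph{Step $k$ in case \textup{(C)}.} Here we use the Newton-type
step of~\cite{Pang:2015}, shifted outward. Start from
$w_0\coloneqq\tilde z+h_0(\tilde n_X+\tilde n_Y)/
(1+\scal{\tilde n_X}{\tilde n_Y})$. Let $x_k\coloneqq P_X(w_{k-1})$
and $y_k\coloneqq P_Y(w_{k-1})$. Let $w_k$ be the point nearest to
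$w_{k-1}$ with
\[
 \scal{n(x_k)}{w_k-x_k}=\scal{n(y_k)}{w_k-y_k}=h_k .
\]
By~\eqref{eq:start}, $g_C(w_0)=h_0+O(h_0^2)$ for both sets.
Inductively, $w_k-w_{k-1}=O(h_{k-1})$ and
$g_C(w_k)=h_k+O(h_{k-1}^2)=h_k+o(h_k)$, because $q<2$.

\emph{The complete method.} After step $k$ of a trial, take the
latest foot on each set. Let $\hat z_k$ be the point nearest to the
foot on $X$ in the intersection of the two supporting hyperplanes. It
is exterior. Test whether $\hat z_k$ is within $h_{k-3}$ of both feet
and, if $k\ge2$, of $\hat z_{k-1}$. Abandon the trial if the test
fails or if any instruction cannot be executed.

The method runs \cCRM\ and starts a trial after each step with
$0<s_i<1$. It resumes \cCRM\ whenever a trial is abandoned. For large
$i$, the analysis above shows that every instruction can be executed.
It also shows that the feet used for $\hat z_k$ and $\hat z_{k-1}$
are within $O(h_{k-2})$ of one another, with normals close to
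$\bar n_X$ and $\bar n_Y$. Since $h_{k-2}=o(h_{k-3})$, every test is
passed.

Hence, after finitely many projections, the method enters a trial
that it never abandons. In that trial, the tests alone imply that
$\hat z_k$ and the feet converge to a common limit
$z^*\in\partial X\cap\partial Y$, with
\[
 \norm{\hat z_k-z^*}\le\sum_{j>k}h_{j-3}\le\exp(-c\,\vartheta^k)
\]
for some $c>0$ and all large $k$. Computing $\hat z_k$ takes
$k/2+O(1)$ projections onto each set in case (A), and $k+O(1)$ in
case (C). In case (B) it takes $k+O(1)$ projections onto $X$ and
$2k+O(1)$ onto $Y$.

Announce as $z^k$ the latest point $\hat z$, or $z^0$ if there is
none, just before a query count first exceeds $k$. In case (B), only
the count for $X$ is used. This sequence has the stated properties.
\end{proof}

To combine the two theorems, we check that the examples of
Section~\ref{sec:lower} satisfy (H3).

\begin{corollary}[Optimal order]\label{cor:optimal}
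Fix $d\ge2$ and $r$. Let $q^*$ be the supremum of all $q$ for which
some projection method gives $\res(z^k)$ R-order at least $q$ on
every $(X,Y,z^0)$ satisfying \textup{(H1)}, \textup{(H2$_r$)}, and
\textup{(H3)}. If $d=2$ or $r\le5$, then $q^*=\rho_r$. In all other
cases, $\rho_5\le q^*\le\rho_r$. If $d=2$ or $r=2$, the supremum over
balanced methods also equals $\rho_r$.
\end{corollary}

\begin{proof}
The lower estimates for $q^*$ follow from Theorem~\ref{thm:upper}.
For the upper estimate, it suffices by Theorem~\ref{thm:lower} to
find $z^0$ and $\varepsilon$ such that every $\varepsilon$-admissible
pair satisfies (H3). By symmetry we may work in the plane.

Take $z^0=c_0+(0,t)$ with $t>0$ small, and then take $\varepsilon$
small compared with $t$. Projections and \cCRM\ steps do not increase
the distance to the corner~\cite[Theorem~2.10]{Behling:2024}. So all
iterates, feet, and centralized points stay in a ball on which
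$\scal{\nabla g_X}{\nabla g_Y}<0$. In that ball, moving from
$z\notin C$ toward $P_C(z)$ strictly increases $g_{C'}$, by
convexity. Thus $z\notin X\cup Y$ implies in turn that
$P_X(z)\notin Y$, that $P_YP_X(z)\notin X$, and that
$z_C\notin X\cup Y$.

The point $T(z)$ then lies on the supporting hyperplanes at both feet
of $z_C$. By strict convexity, $T(z)\in X$ would force
$T(z)=P_X(z_C)$. But this foot is not on the hyperplane for $Y$,
since
\[
 \scal{P_X(z_C)-P_Y(z_C)}{\nabla g_Y}
 =g_Y-g_X\scal{\nabla g_X}{\nabla g_Y}>0,
\]
with all functions evaluated at $z_C$. Hence $T(z)\notin X$, and
likewise $T(z)\notin Y$. So \cCRM\ does not terminate. Its limit is
the corner, where the normals are not orthogonal.
\end{proof}

\section{Examples and applications}\label{sec:examples}

The first example writes out the simplest instance of
Lemma~\ref{lem:step}. The others apply the two theorems to familiar
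methods and problems.

\begin{example}[A cubic step]\label{ex:cubic}
For $r=3$ only one earlier foot $p$, with normal $n$, is used. Here
$\Omega(\sigma)=\sigma^2$, $\mu=\sigma_0/2$,
$Q(\sigma)=\tau+b\sigma$, and $\sigma_*=\sigma_0$. The query is
\begin{equation}\label{eq:cubic}
 w=p+\sigma_0\bigl(\nu-\tfrac32\,b\,n\bigr),\qquad
 b=\scal n\nu,\qquad\sigma_0=-\frac{\ell(p)}{1-b^2}.
\end{equation}
Replacing $\frac32$ by $1$ gives the Newton-type point $a$, which
lies on the tangent hyperplane at $p$ and on $\{\ell=0\}$. If $C$ is
the unit ball, then $p=n$ and $P_C(w)=w/\norm w$. A direct expansion
gives
\begin{align*}
 \ell(P_C(a))&=-\tfrac12\,b(1-b^2)\,\sigma_0^2+O(\sigma_0^3),\\
 \ell(P_C(w))&=-\tfrac14(1-b^2)(2-b^2)\,\sigma_0^3+O(\sigma_0^4).
\end{align*}
The quadratic term disappears, although~\eqref{eq:cubic} uses no
estimate of the curvature.
\end{example}

\begin{example}[Other centralizations]\label{ex:central}
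Consider any deterministic iteration of the form
$\circum\{w,R_X(w),R_Y(w)\}$, where $w\notin X\cup Y$ is computed
from projections and the entire history. Its iterates are exterior.
Suppose that an iteration uses at most $N$ projections onto $X$. By
Theorem~\ref{thm:lower}, the distance to $X\cap Y$ after $i$
iterations is at least $\exp(-K\rho_r^{Ni})$ on some admissible pair.
With the budget $N=2$ of \cCRM, no such centralization can guarantee
an order above $4$ for $\mathcal C^2$ boundaries, or above
$7+4\sqrt3$ for analytic ones.
\end{example}

\begin{example}[Best approximation]\label{ex:best}
For the point $z^0$ in the proof of Corollary~\ref{cor:optimal},
$z^0-c$ is a positive combination of the two normals at the corner.
So $P_{X\cap Y}(z^0)=c$, and~\eqref{eq:lower} gives
\[
 \norm{z^k-P_{X\cap Y}(z^0)}\ge\exp(-K\rho_r^k).
\]
For the problem of projecting onto $X\cap Y$, the barrier therefore
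holds with no condition on where the iterates lie.
\end{example}

\begin{example}[Semidefinite feasibility]\label{ex:sdp}
As in~\cite{Bello:2026}, let $X$ and $Y$ be the intersections of an
affine space of symmetric matrices with the positive semidefinite
cone and with a Frobenius ball. Suppose that a strictly feasible
point exists, that the limit of \cCRM\ has corank one, and that (H3)
holds. Both relative boundaries are then analytic near the limit. The
projection onto $Y$ is explicit, so the cost lies in $P_X$. Case (B)
of Theorem~\ref{thm:upper} gives any order below $(3+\sqrt{17})/2$
per evaluation of $P_X$, whereas Theorem~\ref{thm:orig} gives
$\sqrt2$.
\end{example}

\section{Discussion}\label{sec:disc}

Both bounds are governed by the product $e_1\prod_{l<r}e_{\hl}$,
where $e_1,e_2,\dots$ are the errors of the latest feet. By
Lemma~\ref{lem:hidden}, this is the size of a normal shift that can
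be hidden from the earlier queries. By Lemma~\ref{lem:step}, it is
also the accuracy with which the next foot can be aimed. In the
plane, each additional derivative thus raises the optimal order, but
never above $2+\sqrt3$. For $\mathcal C^2$ boundaries, the
Newton-type order $2$ is already optimal in every dimension.

The results concern asymptotic orders in exact arithmetic. We do not
claim that the methods of Theorem~\ref{thm:upper} are Fej\'er
monotone, that their limit is the limit of \cCRM, or that they are
efficient at ordinary precision. In cases (A) and (B) the auxiliary
feet are feasible by~\eqref{eq:depth}, so one could stop there if
only a point of $X\cap Y$ were wanted.

Two cases remain open when $d\ge3$. For $r\ge6$,
Corollary~\ref{cor:optimal} places the optimal order between $3.56$
and $3.74$. Our construction would need a curve that meets three or
more normal lines, has controlled derivatives, and is nearly parallel
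to $\nu$ at the query; we do not know how to maintain one. For
balanced methods and $r\ge3$, each foot drifts along
$\partial X\cap\partial Y$ by an amount of second order. Case (B)
compensates for this with an extra projection onto $Y$, and we do not
know whether that cost can be avoided.

\end{document}
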